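# Edgeworth Expansions for the Topology of Smooth, Non-Degenerate Random Fields without Cramér's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study normalized sums of $n$ i.i.d. random fields on a compact $D$-dimensional manifold, with $D\ge2$ if there is a boundary. We assume that the fields have sufficiently many derivatives and moments, and that their derivatives at distinct points have a non-degenerate covariance. No density or Cramér condition is imposed. We prove that the joint law of the critical point counts and of the isotopy classes of finitely many excursion sets has a one-term Edgeworth expansion in total variation. The remainder is $O(n^{-d/(d+1)+\epsilon})$, and the regularity required depends on $D$ and $\epsilon$. Here $d=2D$ for critical point counts and $d=D+1$ when excursion sets are included; a boundary lowers $d$ by one. The Gaussian approximation therefore has error $O(n^{-1/2})$, which is sharp in general. If third moments vanish, the error is smaller by a power of $n$, even for lattice data. A corresponding expansion holds for the excursion sets of the $t$-field of centered observations.

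## 1 Introduction

Images in neuroscience and cosmology are often summarized by their topology: the number of peaks, the number of clusters above a threshold, or the Euler characteristic of an excursion set. The image is frequently an average of $n$ non-Gaussian observations, whereas the reference distribution of these summaries is computed from a Gaussian field. Maullin-Sapey and Davenport [17] justify this practice in the limit. They show that critical point counts converge weakly whenever the fields converge weakly in $C^2$ to a Morse limit with no critical point on the boundary. They also raise the corresponding question for the Betti numbers and Euler characteristic of excursion sets. Theorems of this kind (see also [15]) do not say how large the error is for a given $n$.

This paper determines the leading term of that error. Let $X_1,X_2,\dots$ be i.i.d. centered fields on a compact $D$-manifold $S$, and let $G$ be the centered Gaussian field with the same covariance. For a fixed smooth function $\mu$, put $\hat G_n=\mu+n^{-1/2}\sum_{i\le n}X_i$. Suppose that the $C^k$ norm of $X_1$ has $k$ moments and that the $k$-jets of $X_1$ at any $k$ distinct points have invertible covariance, where $k=k(D,\epsilon)$ is large. Theorem 2 states that

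$$\mathbb EF(\hat G_n)=\mathbb EF(\mu+G)+n^{-1/2}Q(F)+O\big(n^{-d/(d+1)+\epsilon}\big), \tag{1}$$

uniformly over all functions $F$ of the topology with $|F|\le1$. The coefficient $Q(F)$ is linear in the third moments of $X_1$. The integer $d$ is given by the following table.

| $F$ depends on | $\partial S=\emptyset$ | $\partial S\ne\emptyset$, $D\ge2$ |
|---|---|---|
| critical point counts only | $d=2D$ | $d=2D-1$ |
| excursion sets, and possibly critical points | $d=D+1$ | $d=D$ |

The observations may take only finitely many values. The law of a single value $\hat G_n(s)$ can then have atoms of size $n^{-1/2}$, so that nothing like (1) holds for it. The topology of the field can thus be closer to its Gaussian limit than the value of the field at one point.

Earlier expansions concern other quantities or need other hypotheses. Chamandy, Worsley, Taylor and Gosselin [3] and Kuriki and Matsubara [14] expand the *expected* Euler characteristic of isotropic fields; in [14] the 2-jet is assumed to have a density. For maxima there are tail approximations [19] and Gaussian approximations with rates up to $n^{-1/2}$ times logarithms [4, 7]. Expansions for maxima of many coordinates are known given a Stein kernel [13] or Cramér's condition [11]. In Banach spaces, Götze obtained the rate $n^{-1/2}$ [9] and expansions [10] for level sets of smooth, suitably non-degenerate functionals. The closest precedents for (1) are finite-dimensional. Esseen [6] proved the rate $n^{-d/(d+1)}$ for centered balls in $\mathbb R^d$ without Cramér's condition, and Matthes [16] extended it to smooth convex bodies of positive curvature. We are not aware of an earlier bound of order $n^{-1/2}$ for the law of a critical point count or a Betti number of $\hat G_n$.

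Two difficulties separate (1) from these results. First, the topology changes across a hypersurface in function space, the discriminant. It has cusps and self-intersections, and it is flat in all but finitely many directions. We handle this by extending Esseen's bound to sets bounded by envelopes of hyperplanes, with no restriction on their singularities. The proof combines Esseen's idea for counting the peaks of a characteristic function with covering estimates for semialgebraic sets [21].

Second, the problem is infinite-dimensional, and the covariance has arbitrarily small eigenvalues. We condition on all but a small block of the observations. With high probability, the effect of that block on the topology is decided by its Taylor coefficients at a bounded number of points. We control these coefficients by Kergin interpolation, following its use for Gaussian fields by Gass and Stecconi [8] and Ancona and Letendre [1]. Lindeberg's replacement scheme, applied block by block, then gives (1).

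Section 2 introduces the discriminant and the assumptions. Section 3.1 proves the finite-dimensional theorem, Section 3.2 carries out the reduction to finite dimensions, and Section 3.3 proves (1). Section 4 gives the consequences for counts, maxima and $t$-fields, and Section 5 discusses limitations. Supporting lemmas are proved in Appendix A, and the results that we quote are stated in Appendix B.

## 2 Notation

Throughout, $S$ is a compact $C^\infty$ manifold of dimension $D\ge1$, possibly with boundary. If $\partial S\neq\emptyset$, we assume that $D\ge2$. Distances on $S$ come from a fixed Euclidean embedding. For a large integer $k$, we write $\|\cdot\|$ for the norm of the Hilbert Sobolev space $H^k(S)$, so that
$$c\|f\|_{C^{k-D}}\le\|f\|\le C\|f\|_{C^k}.$$
The positive constants $c$ and $C$ may change from line to line. The open Euclidean ball with center $x$ and radius $w$ is $B_w(x)$. For a function $\phi$ of $z\in\mathbb R^r$, and possibly of other variables, we put $\bar\nabla\phi=(\phi,\nabla_z\phi)\in\mathbb R^{r+1}$.

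### 2.1 The Discriminant

**Definition 1 (Discriminant).** Let $\Sigma_C$ be the set of $f\in C^2(S)$ that have a degenerate critical point or a critical point on $\partial S$. For $u\in\mathbb R$, let $\Sigma_u$ be the set of $f\in C^2(S)$ for which $u$ is a critical value of $f$ or of $f|_{\partial S}$. A *discriminant* $\Sigma$ is a non-empty finite union of such sets. We say that $f$ is *singular at* $s$ if one of the conditions defining $\Sigma$ occurs at the point $s$.

If $\partial S=\emptyset$, put $d=2D$ when $\Sigma=\Sigma_C$, and $d=D+1$ otherwise. If $\partial S\ne\emptyset$, subtract one. Finally, put
$$\rho=\frac d{d+1}\ge\frac23 .$$

**Definition 2 (Topological Functional).** A *topological functional* is a Borel map $F:C^2(S)\to[-1,1]$ that is locally constant outside the closed set $\Sigma$. Its values on $\Sigma$ are arbitrary.

As in [17], let $N_C$ denote the number of critical points and $N^M_\lambda$ the number with Morse index $\lambda$. These counts are locally constant outside $\Sigma_C$ [17, Theorem 5]. By Thom's isotopy lemma, the ambient isotopy class of $\{f\ge u\}$ is locally constant outside $\Sigma_u$. Hence so are its Betti numbers and its Euler characteristic. Mixed quantities, such as the number of peaks above $u$, are locally constant outside $\Sigma_C\cup\Sigma_u$.

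We need equations for $\Sigma$. Fix a finite atlas whose charts have image $(-3,3)^D$ or $(-3,3)^D\cap\{x_D\ge0\}$, and such that the parts lying in $[-1,1]^D$ already cover $S$. The *cube* of a chart is its part in $[-2,2]^D$. The *face* of a boundary chart is the part of its cube where $x_D=0$.

**Definition 3 (Wall).** Let $Z_0$ be the cube or the face of a chart. A *wall* of that chart is one of the following pairs $(Z,L)$.

- For each level $u$ used in $\Sigma$: $Z=Z_0$ and $Lf(x)=f(x)-u$.
- If $\Sigma_C$ is used, for each $i\le D$: $Z=Z_0\times[-1,1]^{D-1}$ and $Lf(x,v)=\partial_if(x)+\sum_{i'\ne i}v_{i'}\partial_{i'}f(x)$.

We write $r$ for the dimension of $Z$ and $L^0$ for the linear part of $L$. We call $x$ the *base point* of $z\in Z$.

For a wall of the second kind, set $v_i=1$ and let $H_f$ be the Hessian. Over a cube, $\bar\nabla Lf=0$ says that $\nabla f(x)=0$ and $H_f(x)v=0$. Over a face, it says that $\nabla f(x)=0$ and that the first $D-1$ entries of $H_f(x)v$ vanish. These $D-1$ linear equations always have a non-zero solution, which can be normalized by its largest entry. We therefore have the following.

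- **(W1)** Let $s$ lie in the cube of a chart. Then $f$ is singular at $s$ if and only if $\bar\nabla Lf(z)=0$ for some wall of that chart and some $z$ with base point $s$.
- **(W2)** The map $f\mapsto\bar\nabla L^0f(z)$ involves only derivatives of order at most two at the base point. It maps the polynomials of degree at most two onto $\mathbb R^{r+1}$.
- **(W3)** Every wall satisfies $d\le r+1\le2D$.

### 2.2 The Random Fields

To cover studentized fields, we allow lower order terms. Let $(X_i,X_i')$ be i.i.d. copies of a pair $(X,X')$, and put

$$\hat G_n=\mu+\frac1{\sqrt n}\sum_{i=1}^nX_i+\frac1n\sum_{i=1}^nX_i'+\mathcal R_n,\qquad \mathbb P\big[\|\mathcal R_n\|_{C^2}>n^{-\rho}\big]=O(n^{-\rho}). \tag{2}$$

The remainder $\mathcal R_n$ is a random element of $C^2(S)$ and may depend on the sample. The main case is $X'=0$ and $\mathcal R_n=0$. We abbreviate $\tilde X=X+n^{-1/2}X'$.

**Assumption 1 (Moments).** The function $\mu$ is in $C^k(S)$. The fields $X$ and $X'$ are centered random elements of $C^k(S)$ with $\mathbb E\|X\|_{C^k}^k+\mathbb E\|X'\|_{C^k}^k<\infty$.

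**Assumption 2 (Non-Degeneracy).** For any $k$ distinct points of $S$, the vector of all partial derivatives of $X$ of orders $0,\dots,k$ at these points has an invertible covariance matrix.

Under Assumption 1 there is a centered Gaussian element $G$ of $H^k(S)$ with the covariance of $X$. By the Marcinkiewicz–Zygmund inequality in Hilbert space, normalized sums of independent copies of $\tilde X$ and $G$ have uniformly bounded $k$-th moments in $\|\cdot\|$.

Assumption 2 concerns only the covariance. It holds for the restriction to $S$ of a smooth stationary field whose spectral density is positive on an open set. Indeed, the Fourier transform of a non-zero distribution with finite support cannot vanish on an open set. The assumption also allows discrete data.

**Example 1.** Let $X$ be the restriction to $S$ of a polynomial of degree $k(k+1)$ whose coefficients are independent symmetric signs, and let $\hat G_n=n^{-1/2}\sum X_i$. Assumption 2 holds by Hermite interpolation. Every linear functional of $X$ takes finitely many values, and so fails Cramér's condition.

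This example also explains why we exclude $S=[0,1]$. There $\max\hat G_n=0$ whenever the constant coefficient of $\hat G_n$ is zero and the others are negative. For even $n$ this has probability at least $cn^{-1/2}$. No continuous function can then approximate the distribution function of the maximum to within $o(n^{-1/2})$.

## 3 Theory

### 3.1 Envelopes and Esseen's Bound

By (W1), the discriminant is the envelope of finitely many families of hyperplanes $\{f:Lf(z)=0\}$. We first study such sets in $\mathbb R^N$.

**Definition 4 (Envelope).** Let $M,\Lambda\ge1$, and let $Z\subset\mathbb R^r$ be a closed box with side lengths in $[1/\Lambda,M]$. Let
$$\phi(z,y)=a(z)\cdot y+b(z),\qquad y\in\mathbb R^N,$$
where $a$ and $b$ are polynomial of degree at most $M$. Suppose that on $Z$:

1. $a$ and its first two derivatives are bounded by $M$, and the first two derivatives of $b$ are bounded by $\Lambda$;
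2. the matrix $\mathsf A(z)$ with rows $a,\partial_1a,\dots,\partial_ra$ satisfies $\mathsf A\mathsf A^{\top}\ge M^{-2}I$.

Then $\{y:\bar\nabla\phi(z,y)=0\text{ for some }z\in Z\}$ is an $(M,\Lambda)$-*envelope of rank* $r+1$.

An envelope is a compact $r$-parameter union of affine subspaces of codimension $r+1$. It is therefore a closed semialgebraic set of dimension at most $N-1$, with complexity bounded in terms of $N$ and $M$ (Appendix B).

**Example 2.** The functions $(2z,\pm(1-|z|^2))\cdot y-u(1+|z|^2)$, with $z\in[-1,1]^{N-1}$, exhibit the sphere of radius $u$ as a union of two envelopes of rank $N$. This is Esseen's case.

In the rest of this subsection, $Y$ is a union of at most $M$ envelopes with parameters $(M,\Lambda)$ and ranks in $[d,d']$, where $d\ge2$. Constants depend only on $N$, $M$ and, where it appears, $\epsilon$.

Let $Y^0$ be the set of points near which $Y$ is a $C^2$ hypersurface, and let $\pm\mathbf n$ be the unit normal there. Let $Y_{ii'}(\gamma)$ be the boundary, relative to $Y^0$, of the set $\{\mathbf n_i\mathbf n_{i'}\le\gamma\}$. The sets $Y\setminus Y^0$ and $Y_{ii'}(\gamma)$ have bounded complexity and dimension at most $N-2$. For $0<w\le1$, we measure the failure of flatness near $x$ by

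$$\omega(x)=\mathbf 1\{\operatorname{dist}(x,Y\setminus Y^0)\le4w\}+\sum_{i,i'=1}^N\int_{-1}^1\mathbf 1\{\operatorname{dist}(x,Y_{ii'}(\gamma))\le4w\}\,d\gamma. \tag{3}$$

**Lemma 1 (Flat Sheets).** Suppose that $\omega(x)\le c$ and that $\Phi:\mathbb R^N\to[-1,1]$ is locally constant on $B_{4w}(x)\setminus Y$. Then there is a list of at most $C$ triples $(\phi_i,z_i,y_i)$ with the following properties.

1. Each $\phi_i$ is the defining function of one of the envelopes, with box $Z_i\ni z_i$. Also $y_i\in B_w(x)$ and $\bar\nabla\phi_i(z_i,y_i)=0$.
2. Choose any $z_i'\in Z_i\cap B_w(z_i)$. Let $H_i=\{y:a_i(z_i')\cdot(y-y_i)>0\}$, and let $E_i$ be the slab of points within $Cw(\omega(x)+w)$ of $\partial H_i$. Then the slabs cover $Y\cap B_w(x)$. On $B_w(x)\setminus\bigcup E_i$ we have $\Phi=c_0+\sum_ic_i\mathbf 1_{H_i}$, with coefficients bounded by $C$.

*Proof.* Write $\omega=\omega(x)$.

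*Step 1: the sheets.* Since $\omega<1$, the set $Y\cap B_{4w}(x)$ is a $C^2$ hypersurface, closed in that ball. Let $\mathcal M$ be one of its components. If $\gamma$ lies strictly between two values of $\mathbf n_i\mathbf n_{i'}$ on $\mathcal M$, then $\mathcal M$ meets $Y_{ii'}(\gamma)$, by connectedness. So each $\mathbf n_i\mathbf n_{i'}$ oscillates by at most $\omega$ on $\mathcal M$. Hence the normal stays within $C\omega$ of $\pm e$ for a fixed unit vector $e$. For small $c$, it follows that $\mathcal M$ is locally a graph over $e^\perp$ with slope at most $C\omega\le1/2$.

Let $\pi$ be the orthogonal projection onto $e^\perp$, and let $y\in\mathcal M\cap B_w(x)$. Every segment in the disc $\pi B_w(x)$ that starts at $\pi y$ lifts uniquely to a path in $\mathcal M$ starting at $y$. Indeed, the lift has length less than $5w/2$, and so stays in a compact subset of $B_{4w}(x)$. The lift depends continuously on the endpoint. Thus $y$ lies on a graph over the whole disc that is contained in $\mathcal M$ and has slope at most $C\omega$. Call such a graph a *sheet*.

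Sheets are open in $Y$, and by uniqueness of lifts any two are equal or disjoint. Their number is therefore at most the number of components of $Y\cap B_w(x)$, which is bounded.

*Step 2: the jumps.* Each point of a sheet has a neighborhood that $Y$ cuts into exactly two connected pieces. The upward jump of $\Phi$ is thus locally constant along the sheet, and hence constant. Let $c_i$ be the jump across the $i$-th sheet, and let $A_i$ be the part of $B_w(x)$ above that sheet. The function $\Phi-\sum c_i\mathbf 1_{A_i}$ on $B_w(x)\setminus Y$ extends to a locally constant function on $B_w(x)$. It is therefore constant.

*Step 3: the normals.* For each $y\in Y^0$, select semialgebraically an envelope and a parameter $z(y)$ with $\bar\nabla\phi(z(y),y)=0$. On a dense open subset of $Y^0$, the selected envelope is locally constant and $z(\cdot)$ is $C^1$. There we differentiate $\phi(z(y),y)=0$ along $Y$. Since $\nabla_z\phi=0$, we find that $a(z(y))$ is normal to $Y$ at $y$.

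Choose such a point $y_i\in B_w(x)$ on each sheet, and put $z_i=z(y_i)$. Then $a_i(z_i')/|a_i(z_i')|=\pm e+O(\omega+w)$. So the height of $y\in B_w(x)$ above the $i$-th sheet is
$$e\cdot(y-y_i)+O(w\omega)=\pm\frac{a_i(z_i')}{|a_i(z_i')|}\cdot(y-y_i)+O\big(w(\omega+w)\big).$$
Within $B_w(x)$, the sheet thus lies in $E_i$. Outside $E_i$, the function $\mathbf 1_{A_i}$ equals $\mathbf 1_{H_i}$ or $1-\mathbf 1_{H_i}$, according to the sign. Step 2 completes the proof. ∎

A discrete law can resonate with one half-space. The next lemma shows that it cannot resonate with most members of the family. The idea is Esseen's [6].

**Lemma 2 (Resonances).** Let $V\in\mathbb R^N$ be centered, with $\operatorname{Cov}V\ge I/2$, $\mathbb E|V|^3\le M$ and characteristic function $\varphi$. Fix $T_0>0$. For an envelope of rank $r+1$, and all $T\ge T_0$ and $l\ge1$,
$$\int_Z\int_T^{2T}|\varphi(\tau a(z))|^l\,\frac{d\tau}{\tau}\,dz\le C\,l^{-(r+1)/2},$$
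where $C$ may also depend on $T_0$.

*Proof.* Substitute $\zeta=Tz$, and consider the map $\xi(\tau,\zeta)=\tau a(\zeta/T)$ on $[T,2T]\times TZ$. Its differential is injective, with smallest singular value at least $1/M$, and its second derivatives are bounded. We can therefore cut the domain into at most $CT^{r+1}$ boxes, on each of which $\xi$ is uniformly bi-Lipschitz and has an image of diameter at most $c$.

Put $\psi=(1-|\varphi|^2)^{1/2}$. By Lemma 6(b), the subset of one box on which $\psi\circ\xi\le\eta$ has diameter at most $C\eta$. Its volume is thus at most $C\eta^{r+1}$. As $|\varphi|^l\le e^{-l\psi^2/2}$, the integral of $|\varphi\circ\xi|^l$ over the box is at most
$$C\int_0^\infty l\eta\,e^{-l\eta^2/2}\eta^{r+1}\,d\eta\le Cl^{-(r+1)/2}.$$
Now sum over the boxes and use $d\tau\,dz/\tau\le T^{-r-1}d\tau\,d\zeta$. ∎

Let $V_1,V_2,\dots$ be copies of a centered vector $V$, and let $\Gamma,\Gamma_1,\Gamma_2,\dots$ be standard Gaussian vectors, all independent. For $0\le j\le m$, put
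$$\Xi_j=m^{-1/2}(V_1+\dots+V_j+\Gamma_{j+1}+\dots+\Gamma_m).$$
For a Borel function $\Phi$ with $|\Phi|\le1$, put $\Psi(x)=\mathbb E\Phi(x+\Gamma)$. Each derivative of $\Psi$ is bounded by a constant depending only on $N$ and its order. Define

$$\beta(\Phi)=\frac1{2m}\mathbb E\Big(\nabla^2\Psi(0)[V,V]-\nabla^2\Psi(0)[\Gamma,\Gamma]\Big)+\frac1{6m^{3/2}}\mathbb E\,\nabla^3\Psi(0)[V,V,V]. \tag{4}$$

**Theorem 1 (Esseen's Bound for Envelopes).** Let $Y$ be as above, let $0<\epsilon<1$, and put $q=\lceil(N+5)/\epsilon\rceil$ and $\rho=d/(d+1)$. Suppose that $\mathbb E|V|^q\le M$ and that $\operatorname{Cov}V-I$ has operator norm at most $Mm^{-1/2}$. Let $\Phi:\mathbb R^N\to[-1,1]$ be Borel and locally constant on $B_{m^\epsilon}(0)\setminus Y$. Then, for $0\le j\le m$,
$$\big|\mathbb E\Phi(\Xi_j)-\Psi(0)-j\beta(\Phi)\big|+\mathbb P\big[\operatorname{dist}(\Xi_j,Y)\le m^{-\rho}\big]\le C\Lambda^{2d'}m^{-\rho+\epsilon}.$$

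*Proof.* We may assume that $m$ is large. Put
$$l=\lceil m^{1/(d+1)}\rceil,\qquad\sigma=\sqrt{l/m},\qquad R=m^{\epsilon/(N+3)},\qquad w=R\sigma .$$
Then $m^{-\rho}\le\sigma^2\le2m^{-\rho}$, $l^{-d/2}\le\sigma$, $R^q\ge m$ and $w\to0$.

At least half of the summands of $\Xi_j$ share a law. Let $\varphi$ be its characteristic function. Write the law of $\Xi_j$ as $\nu=\nu_1*\nu_2$, where $\nu_2$ is the contribution of $l$ of those summands. Let $\mathcal K_m$ be the kernel of Lemma 7, and put
$$\lambda=\nu_2-\nu_2*\mathcal K_m .$$
This signed measure has total mass zero and bounded total variation. The moment bound and the rapid decay of the kernel give
$$(\nu_2+|\lambda|)\{|\zeta|\ge w/2\}+\nu_1\{|x|>R\}\le CR^{-q}\le C/m. \tag{5}$$
Define
$$I(x)=\Big|\int\Phi(x+\zeta)\,\lambda(d\zeta)\Big|+\nu_2\{\zeta:\operatorname{dist}(x+\zeta,Y)\le m^{-\rho}\}.$$
Since $\nu-\nu*\mathcal K_m=\nu_1*\lambda$, Lemma 7 and (5) reduce the theorem to the estimate
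$$\int_{|x|\le R}I\,d\nu_1\le C\Lambda^{2d'}R^{N+3}\sigma^2. \tag{6}$$

*Step 1: half-spaces and slabs.* By Lemma 6(c), the projection of $\nu_2$ on any line gives mass at most $Cl^{-1/2}$ to each interval of length $m^{-1/2}$. The projection of $|\mathcal K_m|$ has density at most $C\sqrt m(1+\sqrt m|\tau|)^{-2}$ at $\tau$. Hence the projection of $\nu_2*|\mathcal K_m|$ has density at most $C/\sigma$.

Fix an envelope. Let $\Delta(z)$ be the supremum of $|\lambda(H)|$ over open and closed half-spaces $H$ with normal $\pm a(z)$. We have $|\lambda|\le\nu_2+\nu_2*|\mathcal K_m|$ and $\nu_2=\lambda+\nu_2*\mathcal K_m$. So every slab $E$ of width $\eta$ with normal $a(z)$ satisfies
$$\nu_2(E)+|\lambda|(E)\le C\big(\Delta(z)+\eta/\sigma\big). \tag{7}$$

Apply the smoothing inequality (B3) to the images of $\nu_2$ and $\nu_2*\mathcal K_m$ under $\zeta\mapsto\sqrt m\,a(z)\cdot\zeta$. Their Fourier transforms agree for $|\tau|\le c$, so
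$$\Delta(z)\le C\int_c^m|\varphi(\tau a(z))|^l\,\frac{d\tau}\tau+\frac Cm .$$
Summing Lemma 2 over dyadic intervals, and using $r+1\ge d$, gives
$$\int_Z\Delta(z)\,dz\le C\sigma\log m. \tag{8}$$

*Step 2: a pointwise bound.* Let $|x|\le R$, so that $B_{4w}(x)\subset B_{m^\epsilon}(0)$. Suppose first that $\omega(x)\le c$. Apply Lemma 1, and widen its slabs by $m^{-\rho}\le w^2$ on each side. If $|\zeta|<w/2$ and $\operatorname{dist}(x+\zeta,Y)\le m^{-\rho}$, then $x+\zeta$ lies in one of the slabs. Also, $\lambda$ annihilates constants. So (5) and (7) give, for every choice of the $z_i'$,
$$I(x)\le\frac Cm+CR\,\omega(x)+C\sum_i\big(\Delta_i(z_i')+Rw\big),$$
where $\Delta_i$ belongs to the envelope of $\phi_i$.

Average each $z_i'$ over $Z_i\cap B_w(z_i)$, a set of volume at least $c(w/\Lambda)^{r}$. On this set $|\bar\nabla\phi_i(z_i',x)|\le C\Lambda Rw$, because $\bar\nabla\phi_i(z_i,y_i)=0$ and $|x-y_i|<w$. Therefore

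$$I(x)\le\frac Cm+CR\,\omega(x)+C\sum_{\text{envelopes}}\Big(\frac\Lambda w\Big)^r\int_Z\big(\Delta(z)+Rw\big)\,\mathbf 1\{|\bar\nabla\phi(z,x)|\le C\Lambda Rw\}\,dz. \tag{9}$$

Since $I$ is bounded, (9) also holds when $\omega(x)>c$.

*Step 3: integration.* The measure $\nu_1$ contains at least $m/4$ identically distributed summands. By Lemma 6(c), it gives mass at most $Cw^N$ to any ball of radius $5w$. By (B2), the $4w$-neighborhood of each set appearing in (3) is covered, within $\{|x|\le R\}$, by $C(R/w)^{N-2}$ such balls. Thus
$$\int_{|x|\le R}\omega\,d\nu_1\le CR^{N-2}w^2 .$$
Lemma 6(c), applied to the images of the summands under $\mathsf A(z)$, also gives
$$\nu_1\{x:|\bar\nabla\phi(z,x)|\le C\Lambda Rw\}\le C(\Lambda Rw)^{r+1}.$$
Insert these bounds and (8) into (9), and use $r+1\le\min(d',N)$. We obtain
$$\int_{|x|\le R}I\,d\nu_1\le\frac Cm+CR^{N-1}w^2+C\Lambda^{2d'}R^{N}w\,(\sigma\log m+Rw).$$
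As $w=R\sigma$, this implies (6). ∎

### 3.2 Reduction to Finite Dimensions

We return to fields on $S$, under Assumptions 1 and 2. Our aim is to describe the topology of $W+tU$, where $W$ is frozen and $t$ is small, by a bounded number of linear functionals of $U$. Fix an integer $A\ge124$, and put
$$N_0=6A,\qquad\delta=t^{1/(36DN_0)},\qquad K=1+36DN_0(A+3),$$
so that $\delta^{K-1}=t^{A+3}$. We assume that $k\ge N_0(K+1)+D$ and that $t>0$ is sufficiently small.

From now on, constants may depend on $S$, $A$, $k$, $\mu$, the law of $(X,X')$ and the number of levels in $\Sigma$. They do not depend on $t$, $n$, $W$, $F$ or the values of the levels.

**Definition 5 (Tame Function).** For $W\in H^k(S)$, let $\mathcal N(W)\subset S$ be the set of base points of those $z$, over all walls, for which $|\bar\nabla LW(z)|<t^{1/2}$. We call $W$ *tame* if $\|W\|\le t^{-1/(12D)}$ and $\mathcal N(W)$ does not contain $N_0$ points at mutual distances greater than $\delta$.

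**Lemma 3 (Tameness).** Suppose that one of the following holds.

1. $W=\mu+\sqrt{1-t^2}\,G$.
2. $n\ge t^{-2}$, and $\sqrt n\,(W-\mu)$ is a sum of between $n/2$ and $n$ independent terms, each distributed as $\tilde X$ or as $G$.

Then $W$ is tame with probability at least $1-Ct^A$.

*Proof.* As $k\ge12DA$, Markov's inequality gives $\mathbb P[\|W\|>t^{-1/(12D)}]\le Ct^A$. Put $\eta=t^{1/2+1/(12D)}$. In each box $Z$, fix an $\eta$-net with at most $C\eta^{-r}$ points. Suppose that $W$ satisfies the norm bound but is not tame. Then there are walls $(Z_i,L_i)$ and net points $z_i\in Z_i$, for $i\le N_0$, whose base points are $\delta/2$-separated and which satisfy
$$|\bar\nabla L_iW(z_i)|\le Ct^{1/2}\qquad\text{for all }i\le N_0. \tag{10}$$

Fix such a tuple, and put $\mathbf V(f)=(\bar\nabla L^0_if(z_i))_{i\le N_0}$. Let $e$ be a unit vector of the same dimension. By (W2), we can multiply a quadratic polynomial by a cutoff of radius $c\delta$ around one of the base points to obtain a function $f$ with
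$$e\cdot\mathbf V(f)\ge c,\qquad\|f\|_{C^{3N_0}}\le C\delta^{-3N_0}=Ct^{-1/(12D)}.$$
By Lemma 8, the covariance $\mathsf S$ of $\mathbf V(X)$ satisfies $\mathsf S^{1/2}\ge ct^{1/(12D)}I$. The same lemma gives $|\mathsf S^{-1/2}\mathbf V(f)|\le C\|f\|$ for all $f$.

Consequently $\mathsf S^{-1/2}\mathbf V(\tilde X)$ has covariance at least $I/2$ and a bounded third moment, while $\mathsf S^{-1/2}\mathbf V(G)$ is standard Gaussian. The event (10) confines $\mathsf S^{-1/2}\mathbf V(W)$ to a fixed ball of radius $Ct^{1/2-1/(12D)}$. Its probability is therefore at most
$$C\prod_{i\le N_0}\big(t^{1/2-1/(12D)}\big)^{r_i+1}.$$
In the first case this follows from the bound on the Gaussian density. In the second it follows from Lemma 6(c), applied to at least $n/4$ summands with a common law.

Now sum over the tuples. The $i$-th point contributes a factor of at most $Ct^{1/2-(2r_i+1)/(12D)}$, which is at most $Ct^{1/6}$ by (W3). The total is $Ct^{N_0/6}=Ct^A$. ∎

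**Lemma 4 (Polynomial Model).** There are constants $M$ and $c_1>0$ with the following property. To each tame $W$ one can assign, measurably, a dimension $N\le N_0\binom{K+D}{D}$, a linear map $J:H^k(S)\to\mathbb R^N$, a set $Y\subset\mathbb R^N$ and a continuous map $\Theta:\mathbb R^N\to C^2(S)$, such that:

1. $\operatorname{Cov}(JX)=I$ and $|Jf|\le C\|f\|$.
2. $Y$ is a union of at most $M$ envelopes with parameters $(M,t^{-2})$ and ranks in $[d,2D]$.
3. $\Theta(y)\notin\Sigma$ whenever $|y|<t^{-1/4}$ and $y\notin Y$.
4. Let $t^A\le\kappa\le1$, $\|U\|\le t^{-1/5}$ and $\|g\|_{C^2}\le c_1t\kappa$. If $\operatorname{dist}(JU,Y)>\kappa$, then the closed segment from $W+tU+g$ to $\Theta(JU)$ avoids $\Sigma$.

*Proof.* *Step 1: covering $\mathcal N(W)$.* By tameness, $\mathcal N(W)$ is covered by a non-empty family of at most $N_0$ closed balls of radius $2\delta$, centered in a fixed finite $\delta$-net of $S$. Let $C_1$ be a large constant. Whenever two centers are within $C_1$ times the current radius, delete one of them and multiply the radius by $C_1+1$. This preserves the covering and stops after fewer than $N_0$ steps.

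For each remaining center $s_i$, choose a chart in which $s_i\in[-1,1]^D$. Enclose its ball in a coordinate cube $\mathcal C_i$ of comparable size, centered at $s_i$ and cut off at $\partial S$. If $C_1$ is large enough, the doubles of these cubes are disjoint. Their sides lie between $c\delta$ and $C\delta$.

Only finitely many such configurations occur for a given $t$. Tameness and the inclusion $\mathcal N(W)\subset\bigcup\mathcal C_i$ are closed conditions on $W$. Taking the first configuration that works is therefore a measurable choice.

*Step 2: the construction.* Let $T_if$ be the Taylor polynomial of $f$ of degree $K$ at $s_i$, in the chosen chart. List all the coefficients of all the $T_if$. For $f=X$, this vector has invertible covariance by Assumption 2. Let $Jf$ be the vector multiplied by the inverse square root of that covariance. Lemma 8 gives property 1.

Put $h_y=\mathbb E[(JX\cdot y)X]$, so that $Jh_y=y$ and $\|h_y\|\le C|y|$. Let $\chi_i$ be a cutoff at scale $\delta$ that equals one on $\mathcal C_i$ and is supported in its double. Define
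$$f_y=W+th_y,\qquad\Theta(y)=f_y+\sum_i\chi_i\,(T_if_y-f_y).$$
For each $i$ and each wall of the $i$-th chart, restrict $Z$ to the base points in $\mathcal C_i$, discarding empty boxes, and put
$$\phi(z,y)=t^{-1}L(T_if_y)(z)=L^0(T_ih_y)(z)+t^{-1}L(T_iW)(z).$$
Let $Y$ be the union of the corresponding envelopes.

We check Definition 4. The sides of the boxes lie in $[c\delta,C]$, and the degrees are at most $K$. The coefficients of $T_ih_y$ are $O(|y|)$, which bounds $a$ and its derivatives. The first two derivatives of $b$ are at most $Ct^{-1}\|W\|\le t^{-2}$. Finally, $\mathsf A(z)JX=\bar\nabla L^0(T_iX)(z)$, and so
$$\mathsf A(z)\mathsf A(z)^\top=\operatorname{Cov}\big(\bar\nabla L^0(T_iX)(z)\big)=\operatorname{Cov}\big(\bar\nabla L^0X(z)\big)+O(\delta).$$
This is uniformly positive definite, by Assumption 2, (W2) and compactness. Together with (W3), this proves property 2.

*Step 3: singularities.* By Taylor's theorem, on the double of $\mathcal C_i$,
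$$\|T_if-f\|_{C^2}+\|\chi_i(T_if-f)\|_{C^2}\le C\delta^{K-1}\|f\|\le Ct^{A+2}\qquad\text{if }\|f\|\le t^{-1}. \tag{11}$$
Hence $\|\Theta(y)-W\|_{C^2}\le Ct^{3/4}$ for $|y|<t^{-1/4}$. By (W1), a function within $Ct^{3/4}$ of $W$ in $C^2$ can be singular only at points of $\mathcal N(W)$, and these lie in the cubes. On $\mathcal C_i$ we have $\Theta(y)=T_if_y$. So $\Theta(y)\in\Sigma$ implies $y\in Y$, again by (W1). This is property 3.

For property 4, put $y=JU$. Then $|y|<t^{-1/4}$ and $T_i(W+tU)=T_if_y$. Every function on the segment is within $Ct^{3/4}$ of $W$ in $C^2(S)$. By (11), it is also within $c_1t\kappa+Ct^{A+2}$ of $T_if_y$ in $C^2(\mathcal C_i)$. If it were singular, some defining function $\phi$ would satisfy $|\bar\nabla\phi(z,y)|\le C(c_1\kappa+t^{A+1})$ at some $z$. The lower bound on $\mathsf A\mathsf A^\top$ would then give
$$\operatorname{dist}(y,Y)\le CM(c_1\kappa+t^{A+1}).$$
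For small $c_1$ and $t$ this is at most $\kappa$, a contradiction. ∎

### 3.3 The Expansion

Fix a topological functional $F$. For tame $W$, put
$$\Phi_W=F\circ\Theta,\qquad\Psi_W(x)=\mathbb E\Phi_W(x+\Gamma),$$
where the expectation is over $\Gamma$ alone. By Lemma 4, $\Phi_W$ is locally constant on $B_{t^{-1/4}}(0)\setminus Y$. Under the conditions of part 4 of that lemma,
$$W+tU+g\notin\Sigma\qquad\text{and}\qquad F(W+tU+g)=\Phi_W(JU). \tag{12}$$

The Edgeworth coefficient should be a third derivative of the Gaussian expectation in the direction $X$. Its existence needs proof, because $F$ is discontinuous and $X$ need not belong to the Cameron–Martin space of $G$.

**Lemma 5 (Shifts of the Gaussian Field).** We have $\mathbb P[\mu+G\in\Sigma]=0$. Moreover, there are symmetric $i$-linear forms $p^{(i)}_F$ on $H^k(S)$, for $i=1,2,3$, of norm at most $C$, such that
$$\Big|\mathbb EF(\mu+G+h)-\mathbb EF(\mu+G)-\sum_{i=1}^3\frac1{i!}p_F^{(i)}[h,\dots,h]\Big|\le C\|h\|^{7/2}\qquad\text{for }\|h\|\le c.$$
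These forms are unique, and linear in $F$.

*Proof.* Let $p(h)=\mathbb EF(\mu+G+h)$. With $W=\mu+\sqrt{1-t^2}\,G$, define
$$p_t(h)=\mathbb E\big[\mathbf 1\{W\text{ tame}\}\,\Psi_W(Jh/t)\big]. \tag{13}$$
This function is smooth on $H^k(S)$, and its $i$-th derivative has norm at most $Ct^{-i}$ for $i\le4$.

Let $\|h\|\le t$, and let $G'$ be an independent copy of $G$. Then $\mu+G+h$ has the law of $W+tU$, where $U=G'+h/t$. Given a tame $W$, the vector $JU$ is a shifted standard Gaussian. Apply (B2) in each unit cube and sum against the Gaussian density. This gives $\mathbb P[\operatorname{dist}(JU,Y)\le t^A\mid W]\le Ct^A$. Also $\mathbb P[\|U\|>t^{-1/5}]\le Ct^A$. By Lemma 3 and (12),
$$\mathbb P[\mu+G\in\Sigma]\le Ct^A,\qquad|p(h)-p_t(h)|\le Ct^A\quad\text{for }\|h\|\le t.$$
Letting $t\to0$ proves the first claim.

For $t'\in[t/2,t]$, the function $p_t-p_{t'}$ is $O(t^A)$ on $\{\|h\|\le t/2\}$, and its fourth derivative is $O(t^{-4})$. Its cubic Taylor polynomial at zero is therefore $O(t^A)$ on the ball of radius $t^{1+A/4}$. The same holds for each homogeneous part of that polynomial. Hence the derivatives of $p_t-p_{t'}$ at zero of order $i\le3$ are $O(t^{A-i(1+A/4)})=O(t^{A/4-3})$. Summing over dyadic scales, we find that $\nabla^ip_t(0)$ has a limit $p_F^{(i)}$ as $t\to0$, with
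$$\big\|\nabla^ip_t(0)-p_F^{(i)}\big\|\le Ct^{A/4-3}\qquad(i\le3). \tag{14}$$
Taking $t$ to be a small constant bounds the norms of these limits.

The error in the stated expansion is at most $C(t^{A/4-3}+t^{-4}\|h\|^4)$ whenever $\|h\|\le t$. Choose $t=\|h\|^{1/8}$ and use $A\ge124$. Uniqueness and linearity follow from the expansion itself. ∎

**Theorem 2 (Edgeworth Expansion for Topological Functionals).** For every $D\ge1$ and $0<\epsilon<1/6$, there is an integer $k=k(D,\epsilon)$ with the following property. Let $S$ be a compact smooth $D$-manifold, with $D\ge2$ if $\partial S\ne\emptyset$. Let $\Sigma$ and $\rho$ be as in Definition 1, let $\hat G_n$ be given by (2), and suppose that Assumptions 1 and 2 hold. For a topological functional $F$, put
$$Q(F)=\tfrac16\,\mathbb E\,p_F^{(3)}[X,X,X]+\mathbb E\,p_F^{(2)}[X,X'].$$
Then $|Q(F)|\le C$ and, for all $n\ge1$,
$$\Big|\mathbb EF(\hat G_n)-\mathbb EF(\mu+G)-\frac{Q(F)}{\sqrt n}\Big|+\mathbb P[\hat G_n\in\Sigma]\le Cn^{-\rho+\epsilon}.$$
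The constant $C$ does not depend on $n$, on $F$, or on the values of the levels in $\Sigma$.

*Proof.* Put $\alpha=\epsilon/(8D+7)$ and $A=\lceil124+4/\alpha\rceil$. These determine $N_0$ and $K$. Choose an integer $k$ with
$$k\ge N_0(K+1)+D\qquad\text{and}\qquad k\ge\frac5\alpha\Big(N_0\tbinom{K+D}D+5\Big).$$
The bound on $Q(F)$ follows from Lemma 5, so we may assume that $n$ is large. Put
$$m=\lceil n^{1-2\alpha}\rceil,\qquad t=\sqrt{m/n},\qquad\mathcal E=t^{-8D-3}n^{-\rho}.$$
Then $t$ is comparable to $n^{-\alpha}$, and $t^{A/4-3}\le C/n$. Let $G_1,G_2,\dots$ be independent copies of $G$, independent of the sample. Define
$$G^{(j)}=\mu+n^{-1/2}\big(\tilde X_1+\dots+\tilde X_j+G_{j+1}+\dots+G_n\big),\qquad\theta(j)=\mathbb EF(G^{(j)}).$$
Thus $\theta(0)=\mathbb EF(\mu+G)$ and $\hat G_n=G^{(n)}+\mathcal R_n$.

*Step 1: $\theta$ is nearly affine on each window of length $m$.* Fix $0\le j_0\le n-m$. For $0\le j\le m$, write
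$$G^{(j_0+j)}=W+tU_j,$$
where $tU_j$ collects the summands with indices $j_0+1,\dots,j_0+m$. The field $W$ does not depend on $j$ and is independent of $U_j$. Outside an event of probability $Ct^A$, the field $W$ is tame and $\|U_j\|\le t^{-1/5}$.

Condition on a tame $W$. Then $JU_j$ has the law of $\Xi_j$ in Theorem 1, with $V=J\tilde X$. By Lemma 4, this vector has a bounded $k$-th moment and covariance $I+O(n^{-1/2})$. Since $m^{\alpha/5}\le t^{-1/4}$, Theorem 1 applies to $\Phi_W$, with $\alpha/5$ in place of $\epsilon$, $\Lambda=t^{-2}$ and $d'=2D$. Its error is
$$Ct^{-8D}m^{-\rho+\alpha/5}\le C\mathcal E .$$
Using (12) with $\kappa=m^{-\rho}$ and $g=0$, we obtain
$$\theta(j_0+j)=\mathbb E\Big[\mathbf 1\{W\text{ tame}\}\big(\Psi_W(0)+j\beta(\Phi_W)\big)\Big]+O(\mathcal E),\qquad0\le j\le m. \tag{15}$$

Next take $j_0=n-m$, $j=m$ and $g=\mathcal R_n$. Since $\rho>1/2$, we have $c_1t\kappa=c_1t^{1-2\rho}n^{-\rho}\ge n^{-\rho}$ for large $n$. By (2) and (12), outside an event of probability $C\mathcal E$,
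$$\hat G_n\notin\Sigma\qquad\text{and}\qquad F(\hat G_n)=F(G^{(n)}). \tag{16}$$

*Step 2: joining the windows.* Cover $\{0,\dots,n\}$ by $O(t^{-2})$ windows of length $m$, with consecutive windows overlapping in length at least $m/2$. By (15), the affine functions of two consecutive windows differ by $O(\mathcal E)$ on their overlap. They therefore differ by $O(t^{-2}\mathcal E)$ on all of $[0,n]$. So the affine function of the first window approximates $\theta$ everywhere, to within $O(t^{-4}\mathcal E)$. In particular,
$$\theta(n)-\theta(0)=n\,\mathbb E\big[\mathbf 1\{W\text{ tame}\}\,\beta(\Phi_W)\big]+O(t^{-4}\mathcal E), \tag{17}$$
where now $W$ has the law of $\mu+\sqrt{1-t^2}\,G$.

*Step 3: the main term.* We use (4), (13), $\operatorname{Cov}(JX)=I$ and $m=t^2n$. The main term of (17) then equals
$$\frac12\,\mathbb E\Big(\nabla^2p_t(0)[\tilde X,\tilde X]-\nabla^2p_t(0)[X,X]\Big)+\frac1{6\sqrt n}\,\mathbb E\,\nabla^3p_t(0)[\tilde X,\tilde X,\tilde X].$$
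By (14), replacing $\nabla^ip_t(0)$ with $p_F^{(i)}$ costs $O(1/n)$. Expanding $\tilde X=X+n^{-1/2}X'$ then gives $n^{-1/2}Q(F)+O(1/n)$. Finally, $t^{-4}\mathcal E\le Cn^{-\rho+\epsilon}$ by the choice of $\alpha$. The theorem follows from (16) and (17). ∎

## 4 Statistical Results

In this section $0<\epsilon<1/6$ and $k=k(D,\epsilon)$, so that $\rho-\epsilon>1/2$. We say that $X$ has *vanishing third moments* if $\mathbb E[X(s_1)X(s_2)X(s_3)]=0$ for all $s_1,s_2,s_3\in S$. This holds, for example, when $X$ is symmetric.

The *type* of $f\notin\Sigma$ is the connected component of $C^2(S)\setminus\Sigma$ that contains it. All $f\in\Sigma$ are given one further type. There are countably many types. Outside $\Sigma$, the type determines all the associated counts and isotopy classes of Section 2.1.

**Corollary 1 (Topological Type and Maximum).** Under the hypotheses of Theorem 2, let $\hat G_n=\mu+n^{-1/2}\sum X_i$. Let $P_n$ and $P$ be the laws of the types of $\hat G_n$ and $\mu+G$.

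1. There is a finite signed measure $P'$ on the set of types such that
$$\|P_n-P-n^{-1/2}P'\|_{TV}\le Cn^{-\rho+\epsilon}.$$
In particular, $\|P_n-P\|_{TV}\le Cn^{-1/2}$.
2. If $X$ has vanishing third moments, then $P'=0$.
3. If $\mu=0$ and $\Sigma=\Sigma_C$, then the laws of $N_C(\hat G_n)$ and $N_C(G)$ are within $Cn^{-\rho+\epsilon}$ in total variation, whatever the third moments.
4. Let $F_u=\mathbf 1\{\max f\le u\}$, and let $\rho$ be the exponent of $\Sigma_u$. Then
$$\sup_{u\in\mathbb R}\Big|\mathbb P[\max\hat G_n\le u]-\mathbb P[\max(\mu+G)\le u]-n^{-1/2}Q(F_u)\Big|\le Cn^{-\rho+\epsilon}.$$

*Proof.* For part 1, let $P'$ give each type the value of $Q$ at its indicator. Apply Theorem 2 to all finite sums of such indicators with signs $\pm1$.

For part 2, note that $\nabla^3p_t(0)[X,X,X]$ is an average of cubic forms in finitely many derivatives of $X$. Its expectation vanishes, and (14) gives $Q=0$.

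For part 3, let $F$ be the indicator of the set of $f\notin\Sigma_C$ for which $N_C(f)$ lies in a given set of integers. Then $F(-f)=F(f)$. So $h\mapsto\mathbb EF(G+h)$ is even, and $p_F^{(3)}=0$. The event $\Sigma_C$ is negligible by Lemma 5 and Theorem 2.

For part 4, observe that $\max f=u$ implies $f\in\Sigma_u$. Hence $F_u$ is a topological functional. ∎

For instance, take the sign polynomial of Example 1 on the unit disc. The law of $\hat G_n(0)$ has atoms of order $n^{-1/2}$. Yet the Gaussian approximation has error $O(n^{-2/3+\epsilon})$ for the number of clusters above a level, and $O(n^{-3/4+\epsilon})$ for the critical point counts.

**Example 3 (The Rate $n^{-1/2}$ Is Sharp).** Let $X=G'+\xi$, where $G'$ is a Gaussian field satisfying Assumptions 1 and 2. Here $\xi$ is an independent, bounded, centered real variable with $\mathbb E\xi^3\ne0$. By trilinearity,
$$Q(F_u)=\tfrac16\,\mathbb E[\xi^3]\;p_{F_u}^{(3)}[1,1,1].$$
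Let $\mathcal H$ be the distribution function of $\max(\mu+G)$, so that $\mathbb EF_u(\mu+G+\tau)=\mathcal H(u-\tau)$ for real $\tau$.

Suppose that $Q(F_u)=0$ for every $u$. By Lemma 5, the third differences of $\mathcal H$ with step $\tau$ are then $O(|\tau|^{7/2})$, uniformly in $u$. So $\mathcal H'''=0$ in the sense of distributions, which is impossible for a distribution function. Hence $Q(F_u)\ne0$ for some $u$. For $\Sigma=\Sigma_u$ we then have $\|P_n-P\|_{TV}\ge cn^{-1/2}$ for all large $n$.

In practice the variance is estimated. Let $\bar X_n$ be the sample mean, and put
$$\hat\sigma_n^2=\frac1{n-1}\sum_{i=1}^n(X_i-\bar X_n)^2,\qquad \hat{\mathcal A}_u=\{s\in S:\sqrt n\,\bar X_n(s)\ge u\,\hat\sigma_n(s)\}.$$
This is the excursion set of the one-sample $t$-field. It is unchanged when $X$ is divided by its standard deviation, so we normalize the variance to be one.

**Corollary 2 (Excursion Sets of the $t$-Field).** Let $S$ be as in Theorem 2. Suppose that $X$ is centered with $\operatorname{Var}X(s)=1$, that $\mathbb E\|X\|_{C^k}^{2k}<\infty$, and that Assumption 2 holds. Fix $u\in\mathbb R$, and take $\Sigma=\Sigma_u$ and $\mu=0$. Let $\mathcal I$ be any collection of ambient isotopy classes of excursion sets $\{f\ge u\}$ with $f\notin\Sigma_u$. Let $F$ be the indicator of the set of such $f$ whose class is in $\mathcal I$. Then, uniformly in $\mathcal I$,
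$$\mathbb P[\hat{\mathcal A}_u\in\mathcal I]=\mathbb P[\{G\ge u\}\in\mathcal I]+\frac1{\sqrt n}\,\mathbb E\Big(\tfrac16\,p_F^{(3)}[X,X,X]-\tfrac u2\,p_F^{(2)}[X,X^2]\Big)+O(n^{-\rho+\epsilon}).$$
The left side may be read as either an inner or an outer probability. The term of order $n^{-1/2}$ is zero if $X$ has vanishing third moments.

*Proof.* Put $U=\sqrt n\,\bar X_n$ and $U'=n^{-1/2}\sum(X_i^2-1)$. Then
$$\hat\sigma_n^2=\frac n{n-1}\Big(1+\frac{U'}{\sqrt n}-\frac{U^2}n\Big).$$
Let $\gamma=(1-\rho)/3$. Since $k\ge3(d+1)$, we have $\|U\|+\|U'\|\le n^\gamma$ outside an event of probability $C/n$. When this bound holds and $n$ is large,
$$\hat\sigma_n=1+\tfrac12n^{-1/2}U'+O(n^{2\gamma-1})\qquad\text{in }C^2(S).$$
In that case put $\hat G_n=U-u(\hat\sigma_n-1)$, so that $\hat{\mathcal A}_u=\{\hat G_n\ge u\}$. Otherwise put $\hat G_n=0$.

As $2\gamma-1<-\rho$, this field has the form (2) with $X'=-\frac u2(X^2-1)$. Apply Theorem 2, which also bounds $\mathbb P[\hat G_n\in\Sigma_u]$, and note that $\mathbb E\,p_F^{(2)}[X,1]=0$. The last assertion follows as in part 2 of Corollary 1. ∎

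## 5 Discussion

For smooth, non-degenerate fields, the leading error of the Gaussian approximation to the topology comes from skewness. Discreteness of the data contributes only at a smaller order. The reason is that the topology can change anywhere along a continuum of locations, and by Lemma 2 a discrete law cannot resonate with most of them. At the endpoints of an interval this averaging is absent, and Example 1 shows that the conclusion fails.

The results have several limitations. The integer $k(D,\epsilon)$ produced by the proof is very large, and we have not tried to find the least regularity that suffices. We do not claim that the exponent $d/(d+1)$ of the remainder is optimal. For a circle in Theorem 1, it corresponds to Sierpiński's exponent in the Gauss circle problem, which is known not to be best possible. The domain is fixed and the errors are absolute, so we obtain no relative error far in the tail.

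Finally, the functionals must be bounded. Some such restriction is necessary. In Example 1 the field $\hat G_n$ vanishes identically with positive probability when $n$ is even, so that $\mathbb EN_C(\hat G_n)=\infty$. Expansions of expected counts therefore need further assumptions, such as the density condition used in [14].

## References

[1] M. Ancona and T. Letendre. Multijet bundles and application to the finiteness of moments for zeros of Gaussian fields. arXiv:2307.10659.

[2] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.

[3] N. Chamandy, K. J. Worsley, J. Taylor and F. Gosselin. Tilted Euler characteristic densities for central limit random fields, with application to "bubbles". *Ann. Statist.* 36 (2008).

[4] V. Chernozhukov, D. Chetverikov and K. Kato. Gaussian approximation of suprema of empirical processes. *Ann. Statist.* 42 (2014).

[5] L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.

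[6] C.-G. Esseen. Fourier analysis of distribution functions. *Acta Math.* 77 (1945), 1–125.

[7] X. Fang, Y. Koike, S.-H. Liu and Y.-K. Zhao. High-dimensional central limit theorems by Stein's method in the degenerate case. arXiv:2305.17365.

[8] L. Gass and M. Stecconi. The number of critical points of a Gaussian field: finiteness of moments. arXiv:2305.17586.

[9] F. Götze. On the rate of convergence in the central limit theorem in Banach spaces. *Ann. Probab.* 14 (1986), 922–942.

[10] F. Götze. Edgeworth expansions in functional limit theorems. *Ann. Probab.* 17 (1989), 1602–1634.

[11] M. Jirak and D. Peer. Edgeworth expansions for high-dimensional maxima: higher-order inference from pooled moments. arXiv:2612.50355.

[12] P. Kergin. A natural interpolation of $C^K$ functions. *J. Approx. Theory* 29 (1980).

[13] Y. Koike. High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006.

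[14] S. Kuriki and T. Matsubara. Asymptotic expansion of the expected Minkowski functional for isotropic central limit random fields. arXiv:2011.04953.

[15] A. Lerario and M. Stecconi. Differential topology of Gaussian random fields. arXiv:1902.03805.

[16] T. K. Matthes. The multivariate central limit theorem for regular convex sets. *Ann. Probab.* 3 (1975).

[17] T. J. Maullin-Sapey and S. Davenport. Regularity conditions for critical point convergence. arXiv:2507.01854.

[18] C. A. Micchelli. A constructive approach to Kergin interpolation in $\mathbb R^k$: multivariate B-splines and Lagrange interpolation. *Rocky Mountain J. Math.* 10 (1980).

[19] Y. Nardi, D. O. Siegmund and B. Yakir. The distribution of maxima of approximately Gaussian random fields. *Ann. Statist.* 36 (2008).

[20] V. V. Petrov. *Sums of Independent Random Variables.* Springer, 1975.

[21] Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis.* Lecture Notes in Mathematics 1834, Springer, 2004.

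## Appendix A. Supporting Lemmas

The first two lemmas are classical in substance. We prove them in the form used above.

**Lemma 6 (Concentration).** Let $V\in\mathbb R^N$ be centered, with $\operatorname{Cov}V\ge I/M$ and $\mathbb E|V|^3\le M$. Let $\varphi$ be its characteristic function, and put $\psi=(1-|\varphi|^2)^{1/2}$. With constants depending only on $N$ and $M$:

(a) $\psi(\xi)\ge c|\xi|$ for $|\xi|\le c$.

(b) $|\xi-\xi'|\le C(\psi(\xi)+\psi(\xi'))$ for $|\xi-\xi'|\le c$.

(c) For independent copies $V_1,\dots,V_l$, any $y\in\mathbb R^N$ and any $\eta\ge l^{-1/2}$,
$$\mathbb P\Big[\Big|l^{-1/2}\sum_{i\le l} V_i-y\Big|\le\eta\Big]\le C\eta^N.$$

*Proof.* Part (a) is Taylor's formula. If $V^*$ is an independent copy of $V$, then $\sqrt2\,\psi(\xi)$ is the $L^2$ norm of $1-e^{i\xi\cdot(V-V^*)}$. So $\psi$ is even and subadditive, and (b) follows from (a).

For (c), take a Schwartz function $g\ge0$ that is at least one on the closed unit ball and whose Fourier transform is supported in $B_c(0)$. Bound the indicator of the event by $g((\cdot-y)/\eta)$. By Fourier inversion and (a), the probability is at most
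$$C\eta^N\int_{|\xi|\le c/\eta}|\varphi(\xi/\sqrt l)|^l\,d\xi\le C\eta^N\int e^{-c|\xi|^2}d\xi .\qquad∎$$

**Lemma 7 (Smoothed Expansion).** Let $V$ satisfy the hypotheses of Theorem 1, and let $\nu$ be the law of $\Xi_j$. Let $\mathcal K$ be a real, even Schwartz function whose Fourier transform equals one on $B_{c_0}(0)$ and is supported in $B_{2c_0}(0)$. Put $\mathcal K_m(y)=m^{N/2}\mathcal K(\sqrt m\,y)$. If $c_0=c_0(N,M)$ is small enough, then for every Borel $\Phi$ with $|\Phi|\le1$,
$$\Big|\int\Phi\,d(\nu*\mathcal K_m)-\Psi(0)-j\beta(\Phi)\Big|\le\frac Cm .$$

*Proof.* We may assume that $m$ is large. For $|\xi|\le2c_0\sqrt m$, the characteristic function of $\nu$ is $e^{-|\xi|^2/2+g(\xi)}$, where
$$g(\xi)=j\Big(\log\mathbb Ee^{i\xi\cdot V/\sqrt m}+\frac{|\xi|^2}{2m}\Big).$$
For small $c_0$ we have $|g(\xi)|\le|\xi|^2/4$ on this ball. Let $g_0$ be the cubic Taylor polynomial of $g$ at zero. By (4), the functional $\Phi\mapsto\Psi(0)+j\beta(\Phi)$ is integration against a signed density whose Fourier transform is $e^{-|\xi|^2/2}(1+g_0(\xi))$.

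Consider derivatives of order at most $N+1$ on the same ball. By Taylor's formula and the moment bound, those of $g$ are $O(m^{-1/2}(1+|\xi|)^3)$, and those of $g-g_0$ are $O(m^{-1}(1+|\xi|)^4)$. Write
$$e^g-1-g_0=(e^g-1-g)+(g-g_0).$$
It follows that the difference of the Fourier transforms of the two densities, and its derivatives of order at most $N+1$, are bounded by $Cm^{-1}(1+|\xi|)^Ce^{-|\xi|^2/4}$. This bound also covers $|\xi|\ge c_0\sqrt m$, where the cutoff acts, because there $1\le C|\xi|^2/m$.

By Fourier inversion, the two densities differ by at most $Cm^{-1}(1+|y|)^{-N-1}$. Integrating over $y$ proves the lemma. ∎

The next lemma adapts the compactness argument of [8].

**Lemma 8 (Uniform Non-Degeneracy).** Suppose that Assumptions 1 and 2 hold, and that $K_1=N_0(K_0+1)\le k$. There is a constant $C$ with the following property. If $\ell$ is a linear combination of derivatives of order at most $K_0$ at $N_0$ points of $S$, then
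$$|\ell(f)|\le C\,\|f\|_{C^{K_1}}\big(\mathbb E\,\ell(X)^2\big)^{1/2}\qquad\text{for all }f\in C^{K_1}(S).$$
The points may coincide or be arbitrarily close together.

*Proof.* Suppose not. Then there are such functionals $\ell_j$, of norm one in the dual of $C^{K_1}(S)$, with $\mathbb E\,\ell_j(X)^2\to0$. Passing to a subsequence, assume that each of the $N_0$ points converges. Let $s_1,\dots,s_{N_1}$ be the distinct limits, with disjoint convex coordinate neighborhoods. Write $\ell_j=\sum_i\ell_{ji}$, where $\ell_{ji}$ involves the $n_i$ points that tend to $s_i$.

Let $\Pi_{ji}$ be Kergin interpolation (B4) at those points, each repeated $K_0+1$ times. It takes values in the space $\mathcal P_i$ of polynomials of degree less than $n_i(K_0+1)$. Let $\lambda_{ji}$ be the restriction of $\ell_{ji}$ to $\mathcal P_i$. Then
$$\ell_j(f)=\sum_i\lambda_{ji}(\Pi_{ji}f).$$
Testing $\ell_j$ on polynomials multiplied by fixed cutoffs shows that the $\lambda_{ji}$ are bounded. We may therefore assume that $\lambda_{ji}\to\lambda_i$. The operators $\Pi_{ji}$ are uniformly bounded on $C^{K_1}$ and $\ell_j$ has norm one, so some $\lambda_i$ is non-zero.

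For each sample path, $\Pi_{ji}X$ converges to the Taylor polynomial of $X$ at $s_i$. Thus $\ell_j(X)$ converges to a non-trivial linear combination of derivatives of order less than $K_1$ at the distinct points $s_i$. By Fatou's lemma, this combination has variance zero. This contradicts Assumption 2. ∎

## Appendix B. Quoted Results

**(B1) Semialgebraic sets** [2, 5]. The *complexity* of a semialgebraic set is a bound on the number and degrees of the polynomials defining it. It does not involve their coefficients. We use the following facts.

- A set defined by a fixed first-order formula from sets of bounded complexity has bounded complexity, and a bounded number of connected components.
- A semialgebraic $r$-parameter union of sets of dimension $i$ has dimension at most $r+i$.
- If $Y\subset\mathbb R^N$ has dimension at most $N-1$, then the points of $Y$ near which it is not a $C^2$ hypersurface form a set of dimension at most $N-2$. This set is first-order definable from $Y$.
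- The relative boundary of a semialgebraic subset of a semialgebraic manifold has smaller dimension than the manifold.
- A semialgebraic family of non-empty sets has a semialgebraic selection.
- A semialgebraic map on a semialgebraic $C^2$ manifold is $C^1$ on a dense open subset.

**(B2) Covering numbers** [21, Chapter 5]. Let $Y\subset\mathbb R^N$ be semialgebraic of dimension at most $i$. For $0<w\le R$, its intersection with any ball of radius $R$ can be covered by $C(R/w)^i$ balls of radius $w$. The constant depends only on $N$ and the complexity of $Y$.

**(B3) Esseen's smoothing inequality** [20, Chapter V, §1]. Let $\nu$ be a probability measure on $\mathbb R$. Let $\nu'$ be a finite signed measure of total mass one, with a density bounded in absolute value by $B$. Then, for every $T>0$,
$$\sup_x\big|(\nu-\nu')(-\infty,x]\big|\le C\int_{-T}^T\frac{|\hat\nu(\tau)-\hat\nu'(\tau)|}{|\tau|}\,d\tau+\frac{CB}T,$$
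where $C$ is an absolute constant.

**(B4) Kergin interpolation** [12, 18]. Let $x_0,\dots,x_i$ be points of a convex domain, not necessarily distinct. For $f\in C^i$, put
$$\Pi f(x)=\sum_{j=0}^i\int\nabla^jf(\tau_0x_0+\dots+\tau_jx_j)[x-x_0,\dots,x-x_{j-1}]\,d\tau_1\cdots d\tau_j .$$
The $j$-th integral runs over $\tau_0,\dots,\tau_j\ge0$ with sum one, and the term $j=0$ is $f(x_0)$. Then $\Pi f$ is a polynomial of degree at most $i$. At a node repeated $l$ times, it matches all derivatives of $f$ of order less than $l$. The formula shows that $\Pi$ is bounded on $C^i$, uniformly for nodes in a compact set, and that $\Pi f$ is continuous in the nodes. When all the nodes coincide, $\Pi f$ is the Taylor polynomial of $f$.
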